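# HOW PRECISELY CAN THE MINIMAX RISK BE BOUNDED? (WITH A DICHOTOMY FOR NONPARAMETRIC REGRESSION)

Claude

*Autonomous unpublished manuscript*

> For a linear functional of a Gaussian mean in a convex set, the hardest linear family locates the minimax quadratic risk to within the Ibragimov–Hasminskii constant, about 1.25. This paper determines in three respects how much more can be done. First, for all compact convex sets, families of three segments and a nonlinear correction together improve that constant by a small absolute amount. Second, for regression at a point under a second-order Taylor condition, with any full-rank design in a fixed dimension, the minimax risk and a nearly minimax estimator can be computed to any fixed relative accuracy in polynomial time. Third, when the dimension is unrestricted, there is an absolute $\varepsilon_0>0$ such that approximating this risk within a factor $1+\varepsilon_0$ is NP-hard, and no polynomial-time estimator always comes that close to it unless NP $\subseteq$ BPP. The same barrier holds for one coordinate of a normal mean in a cube, with correlated errors.

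*Key words and phrases.* Information inequality, minimax risk, hardest subfamily, bounded normal mean, nonparametric regression, computational complexity.

## 0. Introduction.

Observe $Y\sim\mathcal N(K\theta,I)$, where $\theta$ lies in a convex set $\Theta$, and estimate a linear functional $T\theta$ under squared error loss. Write $M$ for the minimax risk and $M_A$ for the minimax risk among affine estimators. Ibragimov and Hasminskii (1984), Donoho and Liu (1989) and Donoho (1994) used the hardest line segment in $\Theta$ to show that
$$M_A/\mu^*\le M\le M_A,\qquad \mu^*\approx1.247. \tag{0.1}$$
Both bounds can be found by convex programming. [See also Juditsky and Nemirovski (2009).]

Brown and Low (1991) found two examples in which the information inequality, applied along a bent family, does better than every segment. They viewed this as a step toward parallelogram families. Their second example was the case $d=1$, with equally spaced design, of the following problem.

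**(R)** Observe $Y_i=f(x_i)+\sigma Z_i$, $i\le n$, with $x_i\in\mathbb R^d$ and independent standard normal $Z_i$. Estimate $f(0)$, given that $|f(x)-f(0)-\nabla f(0)'x|\le|x|^2/2$ for all $x$.

How far can such improvements go? To *approximate $M$ within $\mu$* will mean to produce $\hat M$ with $\hat M\le M\le\mu\hat M$. Inputs to algorithms are rational. The first result shows that bent families give a gain for the whole class of convex problems.

**THEOREM 1.** *For each $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that every problem with compact convex $\Theta$ has at least one of these properties:*

(a) *a subfamily made of at most three segments has minimax risk at least $(1-\gamma)M_A$;*

(b) *a function of two affine estimators has maximum risk at most $(1-\varepsilon)M_A$.*

*Moreover, there is an absolute $\mu_1<\mu^*$ such that, for bounded polytopes given by inequalities, $M$ can be approximated within $\mu_1$ in polynomial time.*

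For regression in a fixed dimension, parallelepipeds close the gap entirely.

**THEOREM 2.** *Fix $d$ and $\varepsilon>0$. In* (R)*, for every $n$, $\sigma$ and design that affinely spans $\mathbb R^d$, the parameter space contains a parallelepiped of dimension at most $k(d,\varepsilon)$ whose minimax risk is at least $(1-\varepsilon)M$. In time $C(d,\varepsilon)$ times a polynomial in the input length, one can approximate $M$ within $1+\varepsilon$ and construct a randomized estimator with maximum risk at most $(1+\varepsilon)M$.*

The restriction on $d$ cannot be removed, whatever method is used. The obstruction is already present in the multivariate form of the bounded normal mean problem.

**(N)** Observe $X\sim\mathcal N_p(\theta,\Sigma)$, with $\Sigma$ known and positive definite. Estimate $\theta_1$, given that $|\theta_i|\le1$ for all $i$.

A *polynomial-time estimator* is a randomized algorithm which reads the description of the problem and digits of the observations, and runs in time polynomial in the length of that description.

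**THEOREM 3.** *There is an absolute $\varepsilon_0>0$ for which the following hold, both for* (N) *with $p$ and $\Sigma$ as input and for* (R) *with $d$, $\sigma$ and the design as input.*

(a) *It is NP-hard to approximate $M$ within $1+\varepsilon_0$.*

(b) *Unless* NP $\subseteq$ BPP*, no polynomial-time estimator has maximum risk at most $(1+\varepsilon_0)M$ on every instance.*

Thus, if P $\ne$ NP, the best factor attainable in polynomial time for (N) lies strictly between 1 and $\mu^*$. Its value is not determined here. The constants $\varepsilon_0$ and $\mu^*-\mu_1$ from the proofs are extremely small, $C(d,\varepsilon)$ is extremely large, and the hard designs are specially constructed.

Sacks and Strawderman (1982) first showed that linear minimax estimates can be improved in such problems, and Theorem 1(b) is a uniform version of their perturbation. Numerical methods for low-dimensional problems are given by Kempthorne (1987) and Montiel Olea and Zubova (2026). Young (2026) obtains constants for pointwise regression from a sharpened van Trees inequality. Computational barriers are known for sparse regression [Zhang, Wainwright and Jordan (2014)] and for the minimax risk of network experiments [Kandiros, Harshaw and Sävje (2026)]. Theorem 3 differs in that the parameter set is convex and the target is a single linear functional, so that (0.1) applies.

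Below, $|\cdot|$ is the Euclidean norm, and $Z$ is standard normal of the appropriate dimension. We often use the fact that moving a normal mean by $v$ changes the law by at most $|v|/2$ in total variation.

## 1. Bent families in a convex problem.

*The hardest linear family.* Call $\Delta$ a half-chord if $\theta\pm\Delta\in\Theta$ for some $\theta$. Let
$$w(\ell)=\max\{T\Delta:\ \Delta\text{ a half-chord},\ |K\Delta|\le\ell\}.$$
This function is concave and nondecreasing. Suppose $\sigma\geq 0$ and $w(\ell)\le\sigma\ell+b$ for all $\ell$. The minimax theorem then gives a $u$ with $|u|\le\sigma$ and
$$T\Delta-u'K\Delta\le b\quad\text{for all half-chords }\Delta. \tag{1.1}$$
Hence some estimator $u'Y+c$ has absolute bias at most $b$.

Donoho (1994) shows that $M_A=\max_\ell w(\ell)^2/(1+\ell^2)$. Let the maximum occur at $L$. The corresponding segment has minimax risk at least $M_A(1+L^{-2})M_1(L)$, where $M_1(L)$ is the minimax risk for a unit normal mean in $[-L,L]$. The factor $(1+L^{-2})M_1(L)$ is at least $1/\mu^*$, and tends to 1 as $L\to0$ or $\infty$ [Donoho, Liu and MacGibbon (1990)]. The case $L=0$ gives $M=M_A$.

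So (a) holds unless $L$ lies in a compact subinterval of $(0,\infty)$ depending only on $\gamma$. Assume that it does. All choices below are uniform over that interval.

The graph of $w$ touches that of $[M_A(1+\ell^2)]^{1/2}$ at $L$, so it lies below their common tangent. Rescale $T$ so that this tangent is $\ell+b$, with $b=1/L$. Then $M_A=1+b^2$. Let $\delta_1=u'Y+c$ be the estimator from (1.1), and let $\Delta$ attain $w(L)=L+b$. By (1.1), $|u|=1$ and $K\Delta=Lu$. Let $\Lambda$ be a large constant.

*The information-inequality bound.* Suppose $w(\Lambda)\ge\Lambda$. Then there is a half-chord $\Lambda e$ with $Te=1$ and $|Ke|\le1$. By (1.1), $u'Ke\ge1-b/\Lambda$, so $|Ke-u|^2\le2b/\Lambda$.

Put $t=\Lambda^{-1/2}$. Mixing the two chords with weights $1-t$ and $t$ shows that, after a translation, $\Theta$ contains the parallelogram
$$\{\alpha(1-t)\Delta+xe:\ |\alpha|\le1,\ |x|\le\sqrt\Lambda\}.$$
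Let $P=(1-t)(\Delta-Le)$. Then $TP=(1-t)b$ and $|KP|\le L(2b/\Lambda)^{1/2}$. Consider the family made of the segment $[-P,P]$ and the two segments $\pm(P+xe)$, $0\le x\le\sqrt\Lambda$.

Suppose an estimator with bias function $\beta$ has risk at most $M'=(1-\gamma)(1+b^2)$ on this family. By the information inequality, its expectations at $P$ and $-P$ differ by at most $2|KP|\sqrt{M'}$. Hence $\beta(P)\le-b'$ or $\beta(-P)\ge b'$, where
$$b'=(1-t)b-|KP|\sqrt{M'}.$$
The two cases are symmetric, so assume the first. For large $\Lambda$ we have $b'\geq b\sqrt{1-\gamma}$. Along $P+xe$ the information inequality gives
$$\frac{d\beta}{dx}\le(M'-\beta^2)^{1/2}-1.$$
The right side is at most $\sqrt{1-\gamma}-1<0$ whenever $\beta\le-b'$, and therefore on the whole segment. For large $\Lambda$ this forces $\beta^2>M'$ at its end, a contradiction. Thus (a) holds. Fix such a $\Lambda$.

*A nonlinear correction.* Suppose instead that $w(\Lambda)\le\Lambda+b/2$. By concavity, a supporting line of $w$ at $\Lambda$ has slope at most $1-b/(2\Lambda)$. It yields an affine estimator $\delta_2$ with standard deviation at most $1-b/(2\Lambda)$ and absolute bias at most $\Lambda+b$.

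The difference $D=\delta_1-\delta_2$ is normal, with uniformly bounded mean and variance, and $\operatorname{Cov}(\delta_1,D)\ge b/(2\Lambda)$. Put $g=\sinh(4\Lambda D)$. Gaussian integration by parts gives, for all $\theta$,
$$E[(\delta_1-T\theta)g]\ge2b\,E\cosh(4\Lambda D)-b\,E|g|\ge b.$$
Also $Eg^2\le C$, with $C$ depending only on $\gamma$. So $\delta_1-(b/C)g$ has risk at most $M_A-b^2/C$, which is (b).

*Computation.* Take $\gamma=0.1$. Report $0.9M_A$ in case (a) and $M_A/\mu^*$ in case (b). For a polytope, $M_A$ and the values of $w$ can be found to any fixed relative accuracy by convex programming. The inequality $w(\ell)\le\ell+b$ forces near-maximizers of $w^2/(1+\ell^2)$ to be near $L$. The two cases for $w(\Lambda)$ overlap, and the interval for $L$ can be enlarged, so small numerical errors do no harm. Any $\mu_1>\max\{1/0.9,(1-\varepsilon)\mu^*\}$ is therefore attained. This proves Theorem 1. $\square$

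## 2. A testing problem on a cube.

A *label cover* instance is a biregular bipartite graph on $\mathcal U\cup\mathcal V$, with label sets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. Call the instance *positive* if some labeling satisfies every edge. Call it *negative* if none satisfies more than $1/100$ of the edges.

For some constant $c_0$, it is NP-hard to distinguish positive from negative instances whose degrees and label sets have size at most $c_0$. [See Arora et al. (1998) and Raz (1998), and Feige (1998) for the regular form.] Only such instances are considered.

**PROPOSITION 1.** *For each $\alpha>0$ there are rational vectors $v_1,\dots,v_N$ and a polynomial-time algorithm with the following properties. From an instance, the algorithm produces a matrix $K_0$ with $p$ columns and a sampler for a prior $\nu_0$ on $[-1,1]^p$. Pad the $v_i$ with zeros, and let $Q_0$ be the law of $K_0y+Z$ when $y\sim\nu_0$.*

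(i) *If the instance is positive, there is a prior $\nu_1$ on the cube such that the law $Q_1$ of $v_I+K_0y+Z$, with $I$ uniform and $y\sim\nu_1$ independent, satisfies $\int(dQ_1/dQ_0)^2dQ_0\le2$.*

(ii) *If it is negative, there is a test $\phi\in\{0,1\}$ such that, for all $i$ and all $y$ in the cube,*
$$E\phi(K_0y+Z)\le\alpha,\qquad E\phi(\pm v_i+K_0y+Z)\ge1-\alpha.$$

It is essential that the $v_i$ do not depend on the instance. A signal of fixed size can be hidden only by a larger random signal. That signal in turn must be hidden by a still larger one, and the last one requires a satisfying labeling.

The telescoping identity behind this is modeled on the trace argument of Enflo (1973) and Davie (1973). The use of lines comes from low-degree testing [Rubinfeld and Sudan (1996)]. Bounding $\chi^2$ by matching moments is standard [see, e.g., Cai and Low (2011)].

*Levels and cells.* Let $q_0$ be a large power of 16. Define $q_0,q_1,\dots$ by using each value $q$ for $q^{1/4}$ consecutive indices and then replacing it by $q^2$. Then
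$$\sum_jq_j^{-1/2}\le2q_0^{-1/4},\qquad q_j\le\max(q_0,j^8). \tag{2.1}$$

Level $j$ starts with $n_j$ cells, each having alphabet $\mathbb F_{q_j}$, and $n_0=q_0^{400}$. Let $D_j$ be the largest power of $q_j$ not exceeding $n_j^{1/100}$. Group the cells into blocks of size $D_j$ and discard the remainder, leaving $\bar n_j$ cells. Let $\rho_j$ be the power of 2 in $(n_j^{-1/5}/2,\,n_j^{-1/5}]$.

*Links.* Link $j$ produces the cells of level $j+1$. Write $q=q_j$ and $D_j=q^m$, and index a block by $\mathbb F_q^m$. A polynomial $f$ over $\mathbb F_q$ of degree at most 3 assigns the *input symbol* $f(x)$ to the cell $x$.

Choose one point $y$ from each conjugate pair in $\mathbb F_{q^2}^m\setminus\mathbb F_q^m$. If $q_{j+1}=q^2$, this point gives one new cell, with *output symbol* $f(y)$. If $q_{j+1}=q$, write $f(y)=(f_1,f_2)$ in a fixed basis over $\mathbb F_q$. The point then gives $q$ new cells, with output symbols $f_1+cf_2$, $c\in\mathbb F_q$.

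Each block therefore gives $D_j(D_j-1)/2$ new cells, or $q$ times as many. For large $q_0$, induction shows that
$$n_j\ge q_j^{400},\qquad n_j^{1.005}\le n_{j+1}\le n_j^{1.02}. \tag{2.2}$$
Indeed, the first inequality gives $D_j\ge n_j^{3/400}$ and hence the other two. It persists because $n_j$ is at least squared every 200 steps. In particular, the fraction of cells discarded at level $j$ is at most $1/q_j$.

If $f$ is uniformly random, *the input and output symbols of a block are uniform and pairwise independent*. To see this, take at most four points forming a set closed under conjugation, with prescribed values that respect conjugation. A cubic $g$ over $\mathbb F_{q^2}$ interpolates them. If $c+\bar c=1$, then $cg+\bar c\bar g$ does so too, and has coefficients in $\mathbb F_q$. So evaluation at any two of our points is a surjective linear map. The symbols $f_1+cf_2$ from one point are also pairwise independent.

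For each line $\ell\subset\mathbb F_q^m$ in each block, let $S_\ell$ be the set of the $q^4$ polynomials of degree at most 3 on $\ell$. Each input cell lies on the same number of lines. Each point $y$ lies on the extension of exactly one line, and all lines carry equally many such points. The symbols of the cells on $\ell$ are functions on $S_\ell$.

Two distinct members of $S_\ell$ agree on at most a fraction $3/q$ of the input cells of $\ell$. The same is true for its output cells, because a nonzero cubic has at most one conjugate pair of roots.

*The last link.* Let $J$ be the least odd integer with $n_J\ge|\mathcal V|^2$, and put $q=q_J$. Replace the instance by enough disjoint copies that $\bar n_J\le q|\mathcal V|\le2\bar n_J$. Regard $\Sigma_V$ as a subset of $\mathbb F_q$.

For $v\in\mathcal V$, let $S_v$ consist of the polynomials $r_0+r_1t+lt^2$ with $l\in\Sigma_V$. Identify the cells of level $J$ with $\bar n_J$ of the pairs $(v,t)$, $t\in\mathbb F_q$. The input symbol of $(v,t)$ is the value of the polynomial at $t$.

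For $u\in\mathcal U$, an element of $S_u$ consists of a label in $\Sigma_U$ and a pair $(r_0,r_1)$ for each neighbor of $u$. An edge $e=(u,v)$ defines a map $S_u\to S_v$, which applies $\pi_e$ to the label and keeps the pair belonging to $v$. This completes link $J$, which has no outputs.

*The parameter.* Let $\lambda$ be a collection of signed measures: one on each set $S_\ell,S_u,S_v$, and one on the alphabet of each input symbol and each output symbol. Require that each of the maps defined above sends the measure on its domain to the measure on its range. These equations define a linear space $\mathcal L$. Let $\|\lambda\|$ be the largest $\ell_1$ norm of any of the measures.

A retained cell $c$ of level $j$ has an input measure $\zeta_c$ from link $j$. If $j\geq1$, it also has an output measure $\xi_c$ from link $j-1$. Let
$$H_j=(\tfrac12\mathbf 1\mathbf 1'-I_4)^{\otimes\log_4q_j}.$$
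This matrix is orthogonal, fixes $\mathbf 1$, and has entries $\pm q_j^{-1/2}$. The mean attached to the cell is
$$\rho_j(\xi_c+H_j\zeta_c)\in\mathbb R^{q_j}.$$
Let $z(\lambda)$ be the vector of all these means, with $\xi_c=0$ at level 0. Let $v_1,\dots,v_N$ be the vectors obtained by taking $\lambda=0$ and letting each $\xi_c$ at level 0 be a unit point mass, in all possible ways.

*A quadratic identity.* Suppose that any two distinct points of a set $S$ agree under at most a fraction $\tau$ of a family of maps $\sigma$. Expanding the square shows that every signed measure $\mu$ on $S$, with images $\sigma\mu$, satisfies
$$\big|\operatorname{ave}_\sigma|\sigma\mu|^2-|\mu|^2\big|\le\tau\|\mu\|_1^2. \tag{2.3}$$

Observe $W=v+z(\lambda)+Z$, where $\lambda\in\mathcal L$, $\|\lambda\|\le3$, and $v$ is 0 or some $\pm v_i$. Let $A_j$ and $B_j$ be the averages of $|\xi_c|^2$ and $|\zeta_c|^2$ over level $j$. Thus $A_0=0$ if $v=0$, and $A_0=1$ otherwise.

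Apply (2.3) to the input cells and to the output cells of each line, and average over lines. This gives $B_j=A_{j+1}+O(1/q_j)$ for $j<J$, the discarded cells contributing only to the error term. Also $|\xi_c'H_j\zeta_c|\le9q_j^{-1/2}$. With $W_j$ the part of $W$ at level $j$, put
$$\Psi(W)=\sum_{j=0}^J(-1)^j\,\frac{|W_j|^2-q_j\bar n_j}{\rho_j^2\bar n_j}.$$
The expectation telescopes. Since $J$ is odd, (2.1) and (2.2) give
$$E\Psi=A_0-B_J+O(q_0^{-1/4}),\qquad \operatorname{Var}\Psi\le C\sum_jq_jn_j^{-1/5}=O(q_0^{-1}). \tag{2.4}$$

Now suppose the instance is negative. Draw one element from each $S_u$ and each $S_v$, independently, with probabilities proportional to the absolute values of $\lambda_u$ and $\lambda_v$ (arbitrarily if the measure is zero). This produces a random labeling. For an edge $e=(u,v)$ with map $\sigma_e:S_u\to S_v$,
$$|\lambda_v|^2=\langle\sigma_e\lambda_u,\lambda_v\rangle\le9\Pr(e\text{ is satisfied}).$$
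Averaging over edges gives $\operatorname{ave}_v|\lambda_v|^2\le0.09$. By (2.3), and because at least half of the pairs $(v,t)$ are cells,
$$B_J\le0.18+36/q_J.$$
So for large $q_0$, the test $1\{\Psi>1/2\}$ has both error probabilities at most $\alpha/2$, uniformly over $\|\lambda\|\le3$.

*Two priors.* A link is *off* if all its measures are zero. To turn link $j<J$ *on*, draw an independent uniform cubic for each block and use the point masses that it determines. For a positive instance, link $J$ is turned on in the same way, using a satisfying labeling and independent uniform pairs $(r_0,r_1)$ for the $v\in\mathcal V$.

The prior $\nu_0$ turns on exactly the even links, and needs no labeling. The prior $\nu_1$ turns on exactly the odd links. Both have $\|\lambda\|\le1$.

Under $Q_0$ and under $Q_1$, every cell has mean $\rho_je_\sigma$ or $\rho_jH_je_\sigma$, where $e_\sigma$ is the unit vector of a uniform symbol $\sigma$. The cells fall into independent groups, within which the symbols are pairwise independent. Let $Q_*$ be the law under which the means are $\rho_je_\sigma$, with all symbols independent. Since $H_j$ is orthogonal and fixes $\mathbf 1$, the mean vector of each group has the same first and second moments as under $Q_*$.

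**LEMMA 1.** *Let $z,z_*$ be random vectors of norm at most $r\le1$ with equal first and second moments. Let $P,P_*$ be the laws of $z+Z$ and $z_*+Z$. For $k=4$ and $k=-2$,*
$$\int(dP/dP_*)^k\,dP_*\le1+Cr^6,$$
*where $C$ is absolute.*

PROOF. The densities relative to the standard normal law are $l(w)=E\exp(z'w-|z|^2/2)$ and the corresponding $l_*$. Norms below refer to that law. Expand $\exp(\tau z'w-\tau^2|z|^2/2)$ to second order in $\tau$. At $\tau=1$ the remainder has $L^4$ norm at most $C|z|^3$, by a one-dimensional calculation. The polynomial terms have the same expectation for $z$ and $z_*$, so $\|l-l_*\|_4\le Cr^3$.

By Jensen's inequality, each fixed positive or negative integer moment of $l$ and $l_*$ is bounded by an absolute constant. Finally,
$$x^k\le1+k(x-1)+6(x-1)^2(x^2+x^{-4}).$$
Put $x=l/l_*$ and integrate with respect to $P_*$. The linear term vanishes, and Hölder's inequality bounds the last term by $C\|l-l_*\|_4^2$. $\square$

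Link $j$, including $j=J$, has at most $n_j$ nonempty groups, each with $r^2\le\rho_j^2D_j^3\le n_j^{-0.37}$. Level 0 has the same law under $Q_1$ as under $Q_*$. Hence, for $i=0,1$ and both values of $k$,
$$\int(dQ_i/dQ_*)^k\,dQ_*\le\exp\Big(C\sum_jn_j^{-0.11}\Big)\le2$$
when $q_0$ is large. Use $k=4$ for $Q_1$ and $k=-2$ for $Q_0$. The Cauchy–Schwarz inequality gives the bound in (i).

*Passing to a cube.* Map $\lambda$ to the list $y(\lambda)\in\mathbb R^p$ of the inner products of each of its measures with every sign vector. Then $\|y(\lambda)\|_\infty=\|\lambda\|$.

Here $p$ is polynomial in the size of the instance. Indeed, $n_J$ is polynomial and $J=O(\log\log|\mathcal V|)$. By (2.1), each measure lives on a set whose size is bounded by a fixed power of $\log\log|\mathcal V|$.

Let $\Pi$ be the orthogonal projection onto $y(\mathcal L)^\perp$. Let $B$ satisfy $By(\lambda)=z(\lambda)$ and $B\Pi=0$. Take
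$$K_0=\begin{pmatrix}B\\ \Lambda\Pi\end{pmatrix},$$
where $\Lambda$ is an integer exceeding $(8p/\alpha)^{1/2}$. Call the two parts of the observation $W'$ and $W''$. Under both priors $W''$ is pure noise, so (i) holds.

For (ii), let $\hat y$ minimize $|W''-\Lambda\Pi\hat y|$ over the cube. Then $|\Pi(y-\hat y)|\le2|Z|/\Lambda$, which is at most 1 with probability at least $1-\alpha/2$. On that event,
$$(I-\Pi)(y-\hat y)=y(\lambda)\quad\text{with }\|\lambda\|\le3,\qquad B(y-\hat y)=z(\lambda).$$
Since $W'$ and $W''$ are independent, $\phi=1\{\Psi(W'-B\hat y)>1/2\}$ has the required properties. This proves Proposition 1. $\square$

## 3. A two-dimensional example with nuisance parameters.

We now build a convex estimation problem whose minimax risk depends on the testing problem of Section 2.

*The polygon.* Observe $X\sim\mathcal N(x,1)$ and estimate $t$, where $(x,t)$ is the parameter. For small $L>0$, put $p_0=(L,1)$. The Bayes rule for the uniform prior on $\pm p_0$ is $\delta_0(X)=\tanh(LX)$. Let $R(x,t)$ be its risk, $\psi(x)$ its mean and $V(x)$ its variance. Put $m_0=R(p_0)$ and $F=\psi+(m_0-V)^{1/2}$. Then $F(L)=1$ and
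$$m_0-R(x,t)=(F(x)-t)(F(-x)+t). \tag{3.1}$$

As $L\to0$, the following expansions hold in $C^2[-2,2]$:
$$\psi=Lx-L^3(x^3/3+x)+O(L^5),\qquad V=L^2+O(L^4).$$
Hence $F=1+O(L)$, $F'=O(L)$ and $F''=-2L^3x+O(L^4)$. The second divided difference of $F$ at $x_1,x_2,x_3$ is therefore
$$-L^3(x_1+x_2+x_3)/3+O(L^4).$$
For small $L$ this is negative whenever the three points lie in $[L,2]$ and one of them is at least 1.

Also put
$$G(x,t)=E[(\delta_0(X)-t)\operatorname{sgn}X].$$
This function is even. Since $\delta_0$ is a posterior mean, $G(p_0)+G(-p_0)=0$, so $G(\pm p_0)=0$. As $L\to0$, $G(x,F(x))\to-(2\Phi(x)-1)$, where $\Phi$ is the normal distribution function. Fix a small rational $L$ for which the divided differences are negative and
$$0.9\le F(x)-\psi(x)\le1.1,\qquad G(x,F(x))\le-0.6\qquad(1\le x\le2). \tag{3.2}$$

Given $N$, let $p_i=(x_i,F(x_i))$ with $x_i=1+i/N$, $i=1,\dots,N$. The broken line through $-p_N,p_0,p_1,\dots,p_N$ is concave, with a true corner at each interior vertex. Its first slope is near 1, and the others are chord slopes of $F$. It lies below the graph of $F$, touches it only at $p_0,\dots,p_N$, and meets it at a nonzero angle on each side of $p_0$.

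This line and its reflection through the origin bound a convex polygon $\mathcal C$ with vertices $\pm p_i$. By (3.1), $R\le m_0$ on $\mathcal C$, with equality only at the vertices. Near $\pm p_0$, the difference $m_0-R$ is at least a positive multiple of the distance to that vertex.

*The estimation problem.* Let $u^{(i)}\in\{\pm1\}^{N+1}$ have its first $i$ coordinates equal to 1 and the others equal to $-1$. The vectors $u^{(0)},\dots,u^{(N)}$ form a basis. Define linear maps $(x(u),t(u))$, $h(u)$ and $v(u)$ by giving them the values
$$p_0,\ 0,\ 0\quad\text{at }u^{(0)},\qquad\qquad p_i,\ 1,\ v_i\quad\text{at }u^{(i)},\ i\geq 1.$$

The first map sends the coordinate segments $[-e_k,e_k]$ to translates of $N+1$ consecutive edges of $\mathcal C$. It therefore maps the cube onto $\mathcal C$. No edge is zero, so each vertex has exactly one preimage. A linear functional exposing $p_0$ pulls back to one with no zero coefficient. Thus, in the cube near $\pm u^{(0)}$,
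$$m_0-R(x(u),t(u))\ge c\,|u\mp u^{(0)}| \tag{3.3}$$
for some $c>0$.

Let $(u,y)$ range over $[-1,1]^{N+1+p}$. Observe independently
$$X=x(u)+Z,\qquad W=v(u)+K_0y+Z,$$
and estimate $T=t(u)+sh(u)$, where $s>0$ is small. Let $\pi_0$ be the prior with $u=\pm u^{(0)}$ equally likely and, independently, $y\sim\nu_0$. Write $r(\pi,\delta)$ for average risk.

**PROPOSITION 2.** *There is a $\kappa>0$, and a choice of $\alpha$, such that the following hold for all sufficiently small $s$, uniformly over instances.*

(i) *Always $M\le m_0+36s^2$.*

(ii) *For a negative instance, $M\le m_0+\kappa s^2/4$.*

(iii) *For a positive instance, every estimator $\delta$ has $r(\pi_0,\delta)\ge m_0+\kappa s^2$ or has maximum risk at least $m_0+s/2$.*

PROOF. Begin with (iii), and write $\delta=\delta_0(X)+\Delta$. Under $\pi_0$, $W$ is independent of $(X,T)$, so
$$r(\pi_0,\delta)=m_0+E_0\Delta^2.$$
Let $\pi_1$ have $u=u^{(I)}$, with $I$ uniform on $\{1,\dots,N\}$, and $y\sim\nu_1$. By (3.2), $r(\pi_1,\delta_0)\ge m_0+s$. Since $|\delta_0-T|\le3$,
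$$r(\pi_1,\delta)\ge m_0+s-6E_1|\Delta|.$$
Under $\pi_1$, the density of $(X,W)$ is at most $g(X)$ times that of $Q_1$, where $g(\xi)=\max_{1\le x\le2}\varphi(\xi-x)$ and $\varphi$ is the normal density. Let $\varphi_0$ be the density of $X$ under $\pi_0$, and put $C_0=\int g^2/\varphi_0<\infty$. By Proposition 1(i),
$$E_1|\Delta|\le(2C_0E_0\Delta^2)^{1/2}.$$
So (iii) holds with $\kappa=1/(288C_0)$. This number does not depend on $\alpha$ or $N$. Now fix $\alpha=\min(1/4,\kappa/288)$, and with it $N$ and the $v_i$.

For (ii), use
$$\delta=\delta_0(X)+6s\,\phi(W)\operatorname{sgn}X.$$
With $\bar\phi=E\phi(W)$, its risk is
$$R(x,T)+12s\,\bar\phi\,G(x,T)+36s^2\bar\phi. \tag{3.4}$$
Choose small neighborhoods of the points $\pm u^{(i)}$ in the cube, on each of which $v(u)$ is within $\alpha$ of its value at that point. They do not depend on the instance. There are three cases.

Near $\pm u^{(i)}$ with $i\ge1$, we have $\bar\phi\ge1-2\alpha\geq1/2$. For small $s$, (3.2) gives $R(x,T)\le m_0+2.5s$ and $G(x,T)\le-1/2$. So (3.4) is at most $m_0-s/2+36s^2\le m_0$.

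Near $\pm u^{(0)}$, at distance $\tau$ from it, we have $\bar\phi\le2\alpha$, and both $h$ and $G$ are $O(\tau)$. By (3.3), the risk is at most
$$m_0-c\tau+O(s\tau)+72\alpha s^2\le m_0+\kappa s^2/4.$$

Elsewhere, $R(x(u),t(u))$ is bounded away from $m_0$ by compactness. The remaining terms of (3.4) are $O(s)$.

This proves (ii). The same argument with $\phi\equiv1$ proves (i). $\square$

*Hardness on a cube.* The problem just constructed has the form
$$Y\sim\mathcal N(Ky,I),\qquad y\in[-1,1]^p,\qquad T=a'y,\qquad |T|\le2, \tag{3.5}$$
where $y$ now denotes the whole parameter. The nonzero entries of $a$ are finitely many constants. Replacing them by rationals, with total error at most $s^3$, changes the risks of estimators truncated to $[-2,2]$ by $O(s^3)$. Fix a small $s$, and then take $\varepsilon_0$ much smaller than $\kappa s^2$.

By Proposition 2, $M$ is at most $m_0+\kappa s^2/4$ for negative instances and at least $m_0+\kappa s^2$ for positive ones, up to $O(s^3)$. This gives Theorem 3(a) for (3.5).

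Next suppose that a polynomial-time estimator $\delta$ always has maximum risk at most $(1+\varepsilon_0)M$. Truncate it to the range of $T$. For a negative instance, $r(\pi_0,\delta)\le m_0+\kappa s^2/2$. For a positive instance, (i) shows that its maximum risk is below $m_0+s/4$, so (iii) gives $r(\pi_0,\delta)\ge m_0+3\kappa s^2/4$.

The prior $\pi_0$ can be sampled without knowing a labeling. Polynomially many digits of normal observations can be simulated with negligible error. Estimating $r(\pi_0,\delta)$ by Monte Carlo therefore decides label cover in randomized polynomial time. This gives Theorem 3(b) for (3.5).

Both arguments carry over to any problem which, after a known rescaling of the target, has the following two properties for a sufficiently small constant $\tau$.

(P1) Its minimax risk is at most that of (3.5) plus $\tau$.

(P2) It has an explicit subfamily indexed by $y$, with target $a'y$, whose data are within $\tau$ in total variation of a randomization of $Y$.

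*The bounded normal mean.* Add a coordinate $y_0\in[-1,1]$, and take $2y_0$ as the target. For small $\eta$, observe independently
$$Y,\qquad \eta y+Z,\qquad Y_0=(2y_0-a'y)/\eta+Z.$$
The estimators $\delta(Y)+\eta Y_0$ give (P1). The subfamily $2y_0=a'y$ gives (P2), once $\eta\sqrt p$ is small.

The design matrix now has full column rank. The least squares estimate of $(y_0,y)$ is sufficient, and is normal with a rational covariance matrix. This is an instance of (N), and Theorem 3 is proved for that problem.

## 4. Nonparametric regression.

*Fixed dimension.* We prove Theorem 2 for the approximately linear models of Sacks and Ylvisaker (1978):
$$Y_i=x_i'\beta+r_i+Z_i,\qquad |r_i|\le m_i,\qquad \beta\in\mathbb R^d,\qquad T=a'\beta. \tag{4.1}$$
The design matrix $X$ has rank $d$, and $a\neq0$. Problem (R) has this form, with $d+1$ regressors. Repeated design points cause no difficulty, since the subfamily constructed below gives them equal means. Let $0<\varepsilon<1/2$. Constants may depend on $d$ and $\varepsilon$ only.

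First normalize. The set
$$\mathcal B=\Big\{\beta:\ \sum_i(|x_i'\beta|-m_i)_+^2\le1\Big\}$$
is a symmetric convex body. Its support function at $c$ is
$$\min\Big\{|u|+\sum_i m_i|u_i|:\ X'u=c\Big\}.$$
A linear change of coordinates, computable in polynomial time, makes $\mathcal B$ contain the unit ball and lie in a ball of radius $C_d$ [Grötschel, Lovász and Schrijver (1988), Section 4.6]. Each $\beta_j$ then has a linear estimator with bias and standard deviation at most $C_d$.

Rescale $T$ so that $|a|=1$. Since $a\in\mathcal B$, the model contains a segment of half-length at most 1 on which $T$ runs from $-1$ to 1. Thus $M\ge M_1(1)>0.4$, and additive errors are also relative errors.

Next localize. Let $M_R$ be the minimax risk under the further restriction $\|\beta\|_\infty\le R$. With an auxiliary normal vector $Z'$, form $Y+\varepsilon^{-1/2}Z'$ and $Y-\varepsilon^{1/2}Z'$. These are independent, and the second has noise variance $1+\varepsilon$.

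The first gives a linear estimate $\hat\beta$ with $E|\hat\beta-\beta|^4\le C$. Subtract $X\hat\beta$ from the second, apply a rescaled estimator for the restricted problem, truncate it at $\pm R\sqrt d$, and add $a'\hat\beta$. The event $|\hat\beta-\beta|>R$ contributes $O(R^{-2})$ to the risk. So, for a suitable constant $R$,
$$M\le(1+\varepsilon)M_R+\varepsilon. \tag{4.2}$$

Now pool the observations. Take $U\geq2$, and let $I_0=\{i:\|x_i\|_\infty\ge Um_i\}$. Since the coordinate vectors belong to $\mathcal B$,
$$\sum_{I_0}\|x_i\|_\infty^2\le4d,\qquad \sum_{I_0}m_i^2\le4d/U^2. \tag{4.3}$$
For $i\notin I_0$, the point $w_i=x_i/m_i$ lies in $[-U,U]^d$. Divide this cube into $k$ cells, with centers $\bar w_g$, so small that $\|w_i-\bar w_g\|_1\le\varepsilon/R$ in cell $g$. Let $s_g$ be the sum of $m_i^2$ over that cell, and ignore empty cells.

Let $V(\tau,s)$ be the minimax risk when $\|\beta\|_\infty\le R$ and $|\rho_g|\le\tau$, and the observations are
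$$x_i'\beta+Z_i\quad(i\in I_0),\qquad \bar w_g'\beta+\rho_g+s_g^{-1/2}Z_g\quad(g\le k). \tag{4.4}$$
Model (4.1) contains the parallelepiped
$$EY_i=x_i'\beta\quad(i\in I_0),\qquad EY_i=m_i(\bar w_g'\beta+\rho_g)\quad(i\text{ in cell }g),$$
with $\|\beta\|_\infty\le R$ and $|\rho_g|\le1-\varepsilon$. Its dimension is at most $d+k$. By sufficiency, its minimax risk is $V(1-\varepsilon,s)$.

Conversely, in the restricted model the pooled statistics $\sum_{i\in g}m_iY_i/s_g$ have the form (4.4), with $|\rho_g|\le1+\varepsilon$. By (4.3), neglecting $r_i$ on $I_0$ costs at most $\sqrt d/U$ in total variation. The loss may be taken to be at most $4dR^2$. So $M_R\le V(1+\varepsilon,s)+\varepsilon$ for a suitable constant $U$.

Finally, put $\tilde s_g=\min(s_g,S)$. The extra noise has variance at most $1/S$, and can be regarded as part of $\rho_g$. For a suitable constant $S$ it exceeds $\varepsilon$ in some cell only with negligible probability. Hence
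$$V(1+\varepsilon,s)\le V(1+\varepsilon,\tilde s)\le V(1+2\varepsilon,s)+\varepsilon.$$
Dilating a parameter set by a factor $c\ge1$ multiplies its minimax risk by at most $c^2$. Therefore
$$V(1+2\varepsilon,s)\le\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)^2V(1-\varepsilon,s)\le(1+O(\varepsilon))M.$$

Together with (4.2), these inequalities show that both $V(1-\varepsilon,s)$ and $V(1+\varepsilon,\tilde s)$ equal $(1+O(\varepsilon))M$.

The problem defining $V(1+\varepsilon,\tilde s)$ has a bounded parameter set of bounded dimension. By (4.3), its information matrix is bounded too. Discretizing the parameter, the sufficient statistic and the action gives a finite game of size depending only on $d$ and $\varepsilon$. Its value and an optimal rule solve that problem to within $\varepsilon$. Adding noise, pooling and localizing as above turn the rule into an estimator for (4.1). Replacing $\varepsilon$ by a small multiple of itself proves Theorem 2. $\square$

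*Unrestricted dimension.* Start from (3.5), and let $k_i$ be the rows of $K$. Changing signs of coordinates, assume $a\ge0$. In (R) take
$$d=p,\qquad \sigma=\eta^3,\qquad x_0=\eta^2a.$$
Make two observations at each of the *near* points $x_0\pm\eta^3k_i/2$. Make one observation at each *far* point $x_0+2e_j$.

The constants in the $O$-terms below are uniform in $f$, and polynomial in the dimensions and entries of $K$. Random errors are measured in $L^2$. Thus an $\eta$ of polynomial bit length suffices.

Write $\beta=\nabla f(0)$, and let $\bar Y$ be the average of the near observations. Then
$$\bar Y=f(0)+\eta^2a'\beta+O(\eta^3).$$
For each $i$, take the contrast of the four near observations and divide by $2\eta^3$. This gives a vector
$$\tilde Y=K\beta+Z+O(\eta),$$
where the $O(\eta)$ term is not random. It is independent of $\bar Y$ and of the far observations.

Let $\hat\beta_j$ be half the difference between the $j$th far observation and $\bar Y$. The Taylor remainder there is at most $2+O(\eta^2)$ in absolute value. So $\hat\beta=\beta+y+O(\eta^2)$ for some nonrandom $y\in[-1,1]^p$. Consequently,
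$$K\hat\beta-\tilde Y=Ky-Z+O(\eta),\qquad f(0)=\bar Y-\eta^2a'\hat\beta+\eta^2a'y+O(\eta^3).$$
If $\delta$ is a bounded estimator for (3.5), then
$$\bar Y-\eta^2a'\hat\beta+\eta^2\delta(K\hat\beta-\tilde Y)$$
has maximum risk at most $\eta^4$ times the sum of the maximum risk of $\delta$ and $O(\eta)$. This gives (P1), with the target rescaled by $\eta^{-2}$.

For (P2), let $f(x)=\eta^2a'y-y'x$, except that $f=0$ at the far points. The remainder at the $j$th far point is $2y_j$. This is allowed, because $|x_0+2e_j|^2/2\ge2$. Here $f(0)=\eta^2a'y$, the vector $-\tilde Y$ has exactly the law in (3.5), and the rest of the data is independent noise. This completes the proof of Theorem 3. $\square$

*Summary.* Over compact convex sets, the three-segment families of Brown and Low and a nonlinear correction narrow the bracket (0.1) by an absolute amount. For regression at a point in a fixed dimension, parallelepipeds narrow it as far as desired, uniformly in the design. In unrestricted dimension a fixed gap remains for every polynomial-time method, unless P $=$ NP. The size of that gap is open, and so is a closed form for the asymptotic constant in the equally spaced case.
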